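# Retrospective-Approximation Algorithms That Enclose the Root of an Increasing Multidimensional System

Claude

*Autonomous unpublished manuscript*

The stochastic root-finding problem (SRFP) asks where a function $g:\mathbb R^q\to\mathbb R^q$, observed only through simulation, attains a target. Pasupathy and Schmeiser proved that their retrospective-approximation (RA) iterates eventually stay near the root when $g$ and its sample paths are, among other conditions, increasing and conservative.

We present Enclosing RA. If $g$ is continuous and increasing with a unique root, and the sample paths are locally bounded and converge uniformly on compact sets, its iterates converge to the root with probability one. When the simulation errors have a known and sufficiently small bound $\delta$, it also returns a polytope that contains the root. Up to a design tolerance, the polytope has diameter $O(K\omega(O(K\delta)))$. Here $\omega(s)$ is the unknown largest distance from the root at which the residual is at most $s$, and $K\asymp 1+\sqrt{q/\log N}$. The evaluation budget $N$ must exceed a polynomial in $q$ and the logarithms of the problem parameters.

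On radial functions, no method that reliably encloses roots can improve either occurrence of $K$ by more than a constant. We also obtain matching bounds for symmetric positive definite linear systems. For radial functions under Gaussian noise that dominates the local size of $g$, we obtain bounds that match up to logarithms.

Key Words and Phrases: Retrospective approximation, stochastic root finding, confidence regions, oracle complexity

## 1. INTRODUCTION

Consider a single equation $g(x)=\gamma$, where $g:\mathbb R\to\mathbb R$ is continuous, increasing, and observed with error at most $\delta$. A response below $\gamma-\delta$ at $a$ and a response above $\gamma+\delta$ at $b$ prove that the root lies in $[a,b]$. This conclusion needs no information about the slope of $g$.

With $q$ equations in $q$ unknowns, no pair of points plays this role. We ask how small a region can be *shown* to contain the root when all that is known about $g$ is that it is continuous and increasing.

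### 1.1 Motivation

A function $f:\mathbb R^q\to\mathbb R^q$ is *increasing* if $(f(x)-f(x'))^T(x-x')\ge0$ for all $x,x'$, and *strictly increasing* if the inequality is strict for $x\ne x'$. It is *conservative* if its line integrals around closed loops vanish.

The main theorem of Pasupathy and Schmeiser [2009, Theorem 4.4] concerns their Bounding RA algorithm. It assumes that $g$ is continuous, strictly increasing, and conservative, with root $x^*$. It also assumes that the sample paths are increasing and conservative, have crossing roots, and converge uniformly. Given $\beta>0$, with design tolerances tending to zero and response tolerances tending to a suitably small positive limit, it concludes that $\|X_k-x^*\|\le\beta$ and $\|g(X_k)-\gamma\|\le\beta$ for large $k$ with probability one (w.p.1).

This theorem has three limitations. Equilibrium systems are generally not conservative. The iterates are shown only to reach a neighborhood of the root. Most importantly, the user cannot tell when $k$ is large enough, because the polytopes of Bounding RA are not guaranteed to contain $x^*$. We address all three.

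### 1.2 Problem Statement

*Given.* A target $\gamma$, an initial point $x_0$, and a simulation that, in iteration $k$, evaluates a sample-path function $y_k$ estimating $g$ at any requested point.

*Find.* Estimates $X_k$ converging to the root $x^*$, and small polytopes $P_k$ containing it.

By subtracting $\gamma$ from all responses, we take $\gamma=0$. Vector norms are Euclidean, matrix norms are spectral, and $B(c,r)$ is a closed ball. The *error* of a response $Y$ at a point $Z$ is $\|Y-g(Z)\|$. The difficulty of a problem is described by its *modulus*

$$\omega(s)=\sup\{\|x-x^*\|:\|g(x)\|\le s\},$$

which our algorithms do not know.

### 1.3 Scope

We use two assumptions.

(A1) The function $g$ is continuous and increasing, and has exactly one root $x^*$.

(A2) W.p.1, each $y_k$ is bounded on bounded sets, and $y_k\to g$ uniformly on compact sets.

Both follow from the hypotheses of Pasupathy and Schmeiser. Under them, Theorem 4.6 proves $X_k\to x^*$ w.p.1 for a new member of the RA family. It also proves enclosure of the root when the response tolerance is a suitable multiple of the error.

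Section 5 determines how small an enclosure can be after $N$ evaluations. For errors at most $\delta$, with $\delta$ small and $N$ above a polynomial threshold, the answer is $K\omega(K\delta)$ for radial functions, up to constants inside and outside $\omega$. For $g(x)=H(x-x^*)$ with $H$ symmetric positive definite, it is of order

$$\delta\left(\|H^{-1}\|+\frac{\operatorname{tr}H^{-1}}{\log N}\right).$$

Thus, for the identity map, an error of order $\delta$ can be attained, but only an error of order $\delta(1+q/\log N)$ can be certified. We do not claim optimal enclosures for every individual $g$.

## 2. LITERATURE REVIEW

We group earlier work by whether it estimates the root or assesses the accuracy of an estimate.

### 2.1 Estimating the Root

Stochastic approximation [Robbins and Monro 1951; Blum 1954] converges without conservativeness, under conditions on growth and noise. RA for root finding is due to Chen and Schmeiser [2001], and Pasupathy [2010] studies its rates.

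For Lipschitz increasing functions with unbiased noise, near-optimal residual guarantees are available [Chen and Luo 2024; Yoon and Loizou 2026; Ji et al. 2026]. Cutting-plane methods apply even beyond increasing functions [Anagnostides et al. 2025]. A small residual, however, gives a computable bound on the distance to the root only if a bound on $\omega$ is known.

In one dimension, bisection methods work without knowledge of the slope [Frazier et al. 2019; Yu et al. 2025], and Zhu et al. [2016] relate their error to $\omega$. Juditsky and Nesterov [2014] adapt to unknown uniform convexity by restarting on shrinking balls. Our point estimate combines that restart idea with the accuracy certificates of Nemirovski et al. [2010], and we claim no new technique for it.

### 2.2 Assessing Accuracy

The certificates of Nemirovski et al. bound a gap function rather than a distance. Asymptotic confidence regions, such as those of Lu and Budhiraja [2013], need differentiability and nondegeneracy. Finite-sample confidence sets for minimizers [Vogel 2008; Takatsu and Kuchibhotla 2025] either use a known growth condition or consist implicitly of all points that pass a test. They do not address how many evaluations are needed to bound the extent of the set.

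The closest antecedent of our lower bound is geometric. With polynomially many oracle calls, the diameter of a convex body can be approximated only within a factor of order $\sqrt{q/\log q}$ [Bárány and Füredi 1987; Brieden et al. 2001]. That phenomenon accounts for the factor $K$ outside $\omega$, and we borrow the ideas of hiding a random direction and of using blockwise direction sets. The factor inside $\omega$ comes from simulation error.

We also use three classical devices: shifting the target to bracket a root [Woodruff 1952], iterative refinement, and estimating a norm from random projections [Dixon 1983]. To our knowledge, the enclosures below and their matching lower bounds are new, even for conservative functions.

## 3. ENCLOSING RA ALGORITHMS

Enclosing RA has the following components:

(i) the Enclosing Algorithm (EA) of Section 3.3;

(ii) sample sizes $m_k$, and design and response tolerances $\epsilon_k,\eta_k\in(0,1]$; and

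(iii) a set $U$ of $M$ unit vectors and a number $K\ge1$ such that, for all $d\in\mathbb R^q$,

$$\max_{u\in U}u^Td\ge\|d\|/K.\tag{1}$$

Iteration $k$ generates $y_k$ with sample size $m_k$, runs EA, and reports $X_k$ and $P_k$.

The simplest choice is $U=\{\pm e_1,\dots,\pm e_q\}$ with $K=\sqrt q$. For a smaller $K$, split the coordinates into $\lceil q/b\rceil$ blocks of size at most $b$, and take a $\frac12$-net of the unit sphere of each block. The projection of $d$ on some block has norm at least $\|d\|/\sqrt{\lceil q/b\rceil}$, so (1) holds with

$$M\le q\,5^b,\qquad K=2\sqrt{\lceil q/b\rceil}.\tag{2}$$

### 3.1 Definition of Probes and Tests

*Definition 3.1.* A *probe* of $(c,r,v)$ consists of points $Z_t\in B(c,r)$, their responses $Y_t$, and weights $\lambda_t\ge0$ summing to one. Write $\overline Z=\sum_t\lambda_tZ_t$ and $\overline Y=\sum_t\lambda_tY_t$. The probe *meets tolerance* $\eta$ if

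$$\sum_t\lambda_t(Y_t-v)^T(Z_t-x)\le\frac{\eta r}{24}\quad\text{for all }x\in B(c,r).\tag{3}$$

Condition (3) is an accuracy certificate for the equation with shifted target $v$. It can be checked from the data, since the maximum of its left side is $\sum_t\lambda_t(Y_t-v)^T(Z_t-c)+r\|\overline Y-v\|$.

*Definition 3.2.* Let $J=\lceil\log_2(4K)\rceil$. The *test* of $(c,r)$ at tolerance $\eta$ does the following for each $u\in U$. Set $v_1=\eta u$. For $j=1,\dots,J$, obtain a probe of $(c,r,v_j)$, with mean response $\overline Y_j$, and set

$$v_{j+1}=2(v_j-\overline Y_j).$$

The test *fails* as soon as a probe does not meet tolerance $\eta$ or some $\|v_{j+1}\|>\eta$. Otherwise it *passes*.

### 3.2 Sample-Path Problem Statement

*Given.* The function $y_k$, the point $x_0$, and tolerances $(\epsilon_k,\eta_k)$.

*Find.* A point $X_k$ and a small radius $r$ such that the test of $(X_k,r)$ passes at tolerance $\eta_k$.

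The function $y_k$ need not have a root.

### 3.3 Solving the Sample-Path Problem

Probes are obtained by the centroid method. Start with $Q_1=B(c,r)$. At step $t$, evaluate $Y_t=y_k(Z_t)$ at the centroid $Z_t$ of $Q_t$. Stop if some weights on $Z_1,\dots,Z_t$ satisfy (3). Otherwise set

$$Q_{t+1}=\{x\in Q_t:(Y_t-v)^T(Z_t-x)\ge0\}.$$

With $\theta_k=\min\{\epsilon_k,\eta_k\}$, EA performs three operations.

(1) *Locate.* For $j=0,1,\dots,k$, test $(x_0,2^j)$ at tolerance $2^{-j}$. Stop at the first pass, or at $j=k$. Set $R=10K2^j$.

(2) *Contract.* Start with $(c,r)=(x_0,R)$. While $r>\epsilon_k$, obtain a probe of $(c,r,0)$ at tolerance $\theta_k$ and replace $(c,r)$ by $(\overline Z,r/2)$. Let $X_k$ be the final $c$.

(3) *Enclose.* For $r=\epsilon_k,2\epsilon_k,4\epsilon_k,\dots$ not exceeding $R$, test $(X_k,r)$ at tolerance $\eta_k$. At the first pass, return
$$P_k=\{x:u^T(x-X_k)\le5r\text{ for all }u\in U\}.$$
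If no test passes, return $P_k=\mathbb R^q$.

By (1), a pass gives $P_k\subset B(X_k,5Kr)$. Since the radii in Contract sum to at most $2R$, Contract and Enclose visit only points of $B(x_0,3R)$.

## 4. CONVERGENCE OF ENCLOSING RA ALGORITHMS

### 4.1 Outline of Convergence

Lemma 4.1 shows that small shifted targets are attained near the root. Lemmas 4.2 and 4.3 bound the cost of a probe and describe what it reveals. Lemma 4.4 shows that a passed test locates the root, and that the test does pass at a radius of order $\omega(\eta)$ about a good center. Lemma 4.5 supplies such a center. Theorem 4.6 assembles these facts.

### 4.2 Convergence

Assumption (A1) is in force throughout this section.

**LEMMA 4.1.** *(i) $\omega(s)\to0$ as $s\downarrow0$. (ii) If $\omega(s)<\infty$ and $\|v\|\le s$, then $g(z)=v$ for some $z\in B(x^*,\omega(s))$.*

PROOF. (i) Otherwise there are $\rho>0$ and points $x_n$ with $g(x_n)\to0$ and $\|x_n-x^*\|\ge\rho$. Put $t_n=\rho/\|x_n-x^*\|$ and $p_n=x^*+t_n(x_n-x^*)$. Since $g$ is increasing, every $z$ satisfies

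$$g(z)^T(z-p_n)\ge t_n\,g(x_n)^T(z-x_n)\ge-\|g(x_n)\|\,(\|z-x^*\|+\rho).$$

A limit point $p$ of $\{p_n\}$ therefore satisfies $g(z)^T(z-p)\ge0$ for all $z$. Taking $z=p-tg(p)$ and letting $t\downarrow0$ gives $g(p)=0$. This contradicts uniqueness, because $\|p-x^*\|=\rho$.

(ii) A continuous increasing function plus a positive multiple of the identity maps $\mathbb R^q$ onto itself [Ortega and Rheinboldt 1970, 6.4.4]. So for $t>0$ there is $z_t$ with $g(z_t)+t(z_t-x^*)=v$. Multiplying by $g(z_t)^T$ gives $\|g(z_t)\|\le\|v\|\le s$, and hence $z_t\in B(x^*,\omega(s))$. Take a limit point as $t\downarrow0$. □

**LEMMA 4.2.** *If $\|y_k-v\|\le A$ on $B(c,r)$, the centroid method meets tolerance $\eta$ within $1+3q\ln(1+48A/\eta)$ evaluations.*

PROOF. Suppose it has not stopped after $t$ steps. By the minimax theorem, some $x\in B(c,r)$ satisfies $(Y_s-v)^T(Z_s-x)>\eta r/24$ for all $s\le t$. Then $a=\eta/(48A)<1$. Every point of $(1-a)x+aB(c,r)$ is within $2ar$ of $x$, so this set lies in $Q_{t+1}$.

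A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume [Grünbaum 1960]. Hence $a^q\le(1-1/e)^t$, and $t\le3q\ln(1/a)$. □

For a probe of $(c,r,v)$, define $E(x)=\sum_t\lambda_t(Y_t-g(Z_t))^T(Z_t-x)$. Since $g$ is increasing,

$$\sum_t\lambda_tY_t^T(Z_t-x)\ge g(x)^T(\overline Z-x)+E(x)\quad\text{for all }x\in\mathbb R^q.\tag{4}$$

Call the probe *$\eta$-accurate* if it meets tolerance $\eta$ and $E\ge-\eta r/12$ on $B(c,r)$. Call it *$\eta$-safe* if

$$E(x^*)\ge-\frac{\eta}{8K}\,(r+\|x^*-c\|).$$

If its errors are at most $\delta$, then $|E(x)|\le\delta(r+\|x-c\|)$. In that case a probe meeting tolerance $\theta$ is $\eta$-accurate for every $\eta\ge\max\{\theta,24\delta\}$, and $\eta$-safe for every $\eta\ge8K\delta$.

**LEMMA 4.3.** *Consider a probe of $(c,r,v)$.*

*(i) If it meets tolerance $\eta$, then $\overline Y^T(x^*-c)\le v^T(\overline Z-c)+\eta r/24-E(x^*)$.*

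*(ii) If it is $\eta$-accurate, then $(g(z)-v)^T(\overline Z-z)\le\eta r/8$ for all $z\in B(c,r)$.*

*(iii) If it is $\eta$-accurate and $g(z)=v$ for some $z\in B(c,r/2)$, then $\|\overline Y-v\|\le\eta/4$.*

PROOF. For (i), combine (3) at $c$ with (4) at $x^*$. The root need not lie in $B(c,r)$. For (ii), combine (3) and (4) at $z$.

For (iii), assume $\overline Y\ne v$. By (4), $\sum_t\lambda_t(Y_t-v)^T(Z_t-z)\ge-\eta r/12$. Applying (3) at $x=z-\frac r2(\overline Y-v)/\|\overline Y-v\|$ gives $\frac r2\|\overline Y-v\|\le\eta r/8$. □

**LEMMA 4.4.** *Consider the test of $(c,r)$ at tolerance $\eta$, and let $d=x^*-c$.*

*(i) If it passes, its probes are $\eta$-safe, and (1) holds for this $d$, then $\max_{u\in U}u^Td\le5r$ and $\|d\|\le5Kr$.*

*(ii) If its probes are $\eta$-accurate and $\|d\|+\omega(\eta)\le r/2$, then it passes.*

PROOF. (i) Fix $u\in U$. Since $\|v_j\|\le\eta$ and $K\ge1$, Lemma 4.3(i) gives

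$$\overline Y_j^Td\le\eta r+\frac{\eta r}{24}+\frac{\eta(r+\|d\|)}{8K}\le\frac76\eta r+\frac{\eta\|d\|}{8K}.$$

The recursion $v_j=\overline Y_j+v_{j+1}/2$ gives

$$\eta u=\sum_{j=1}^J2^{1-j}\overline Y_j+2^{-J}v_{J+1}.$$

The coefficients in the sum total less than 2, and $2^{-J}\le1/(4K)$. Hence $u^Td\le\frac73r+\|d\|/(2K)$. With $h=\max_uu^Td\ge\|d\|/K$, we obtain $h\le\frac73r+h/2$, so $h\le5r$.

(ii) If $\|v_j\|\le\eta$, Lemma 4.1(ii) provides $z\in B(c,r/2)$ with $g(z)=v_j$. Lemma 4.3(iii) then gives $\|v_{j+1}\|\le\eta/2$. The claim follows by induction on $j$. □

**LEMMA 4.5.** *Let $\|x_0-x^*\|\le R/2$. Run Contract and Enclose with design tolerance $\epsilon$, using response tolerance $\eta$ in Enclose, and let $X$ be the resulting estimate.*

*(i) If the probes of Contract are $\zeta$-accurate, then $\|X-x^*\|\le20\,\omega(\zeta)+\epsilon/2$.*

*(ii) If the probes of both operations are $\eta$-accurate and $84\,\omega(\eta)+2\epsilon\le R$, then Enclose obtains a pass at a radius at most $84\,\omega(\eta)+2\epsilon$.*

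PROOF. (i) Suppose $\|c-x^*\|\le r/2$ and $r\ge8\omega(\zeta)$. Choose a unit vector $u$ with $u^T(\overline Z-x^*)=\|\overline Z-x^*\|$. By Lemma 4.1, there is $z\in B(x^*,r/8)\subset B(c,r)$ with $g(z)=\zeta u$. Lemma 4.3(ii) gives $u^T(\overline Z-z)\le r/8$, so $\|\overline Z-x^*\|\le r/4$.

The inequality $\|c-x^*\|\le r/2$ therefore persists up to and including the first state with $r\le\epsilon$ or $r<8\omega(\zeta)$. In the first case, Contract stops with error at most $\epsilon/2$. In the second, the remaining moves total at most $2r$, so the error is at most $5r/2\le20\omega(\zeta)$.

(ii) By (i) and Lemma 4.4(ii), any test with $r\ge42\omega(\eta)+\epsilon$ passes. The first such radius on the grid is at most twice this number. □

Let $j^*$ be the least integer $j\ge0$ with $\|x_0-x^*\|+\omega(2^{-j})\le2^{j-1}$. It exists by Lemma 4.1. Define

$$B^*=B(x_0,30K2^{j^*}),\qquad \delta_k=\sup_{B^*}\|y_k-g\|,$$

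$$G^*=30K2^{j^*}+\max_{B^*}\|g\|,\qquad L_k=\ln(G^*/\theta_k).$$

Call iteration $k$ *settled* if $k\ge j^*$ and $\delta_k\le2^{-j^*}/(24K)$. None of these quantities is an input to EA.

**THEOREM 4.6.** *Let $g$ satisfy (A1), and let each $y_k$ be bounded on bounded sets. Then every iteration terminates, and the following hold.*

*(i) In any iteration whose errors during Enclose are at most $\eta_k/(8K)$, we have $x^*\in P_k$.*

*(ii) A settled iteration visits only points of $B^*$, uses $O(MJqL_k^2)$ evaluations with a universal constant, and satisfies*
$$\|X_k-x^*\|\le20\,\omega(\max\{\theta_k,24\delta_k\})+\epsilon_k/2.$$

*(iii) In a settled iteration with $24K\delta_k\le\eta_k$ and $\omega(\eta_k)\le1/12$,*
$$x^*\in P_k\subset B\bigl(X_k,\;K(420\,\omega(\eta_k)+10\epsilon_k)\bigr).$$

*(iv) If (A2) holds and $\epsilon_k\to0$, then w.p.1 all but finitely many iterations are settled, $X_k\to x^*$, and $g(X_k)\to0$. If also $\liminf_k\eta_k>0$, then w.p.1 $x^*\in P_k$ for all large $k$.*

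PROOF. An iteration has finitely many probes, and each terminates by Lemma 4.2. Assertion (i) follows from Lemma 4.4(i).

In a settled iteration, the probes of Locate at any index $j\le j^*$ are $2^{-j}$-accurate and $2^{-j}$-safe. By Lemma 4.4(ii), a test passes at some $j\le j^*$. By Lemma 4.4(i), $\|x_0-x^*\|\le5K2^j=R/2$. All later points lie in $B(x_0,3R)\subset B^*$, and Lemma 4.5(i) gives the error bound in (ii).

There are $O(L_k)$ tests, each with at most $MJ$ probes, and $O(L_k)$ probes in Contract. Every probe has tolerance at least $\theta_k/G^*$ and satisfies $\|y_k-v\|\le G^*$. By Lemma 4.2 it costs $O(qL_k)$ evaluations, which completes (ii).

In (iii), all probes after Locate are $\eta_k$-accurate and $\eta_k$-safe, and $84\omega(\eta_k)+2\epsilon_k\le9<R$. Apply (i) and Lemma 4.5(ii).

Under (A2), $\delta_k\to0$ w.p.1, because $B^*$ is a fixed compact set. Since $\theta_k\le\epsilon_k\to0$, assertion (iv) follows from (i), (ii), Lemma 4.1(i), and continuity. □

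## 5. POSTSCRIPT ON OPTIMALITY

With $\eta_k=24K\delta_k$, the radius in Theorem 4.6(iii) contains $K$ twice, whereas the error bound in (ii) does not contain it at all. We now show that this difference is unavoidable.

### 5.1 Lower Bounds

Let $\mathcal C$ be the class of continuous, strictly increasing, conservative functions that have a root. A *method* makes at most $N$ evaluations, chosen adaptively and possibly at random, and returns a closed set. We consider two models for the responses.

(a) They are values of some $y\in\mathcal C$ with $\sup\|y-g\|\le\delta$.

(b) They are values of $g$ plus independent $\mathcal N(0,\sigma^2I)$ noise. In this model, put $\delta=\sigma/(4\sqrt N)$.

A method is *$\alpha$-reliable* if its set contains the root with probability at least $1-\alpha$, for every $g\in\mathcal C$ and, in model (a), every permitted $y$. Put

$$K_N=\max\left\{2,\sqrt{q/(2\ln 8N)}\right\}.$$

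For an increasing bijection $\omega$ of $[0,\infty)$, the *radial function* with modulus $\omega$ is $g(x)=\omega^{-1}(\|x\|)\,x/\|x\|$, with $g(0)=0$.

**THEOREM 5.1.** *Run an $\alpha$-reliable method on $g$ in either model, with $y=g$ in model (a). With probability at least $3/4-2\alpha$, its set has diameter at least*

*(i) $\frac12K_N\,\omega(K_N\delta/2)$, if $g$ is radial with modulus $\omega$;*

*(ii) $\delta\max\{\|H^{-1}\|,\ \operatorname{tr}H^{-1}/(4\ln8N)\}$, if $g(x)=Hx$ with $H$ symmetric positive definite.*

PROOF. *Step 1: comparing two problems.* Suppose that $h\in\mathcal C$ satisfies $h(x_u)=\delta u$ for a unit vector $u$. Suppose also that the run on $g$ visits a point where $h\ne g$ with probability at most $1/8$. Then the runs with responses based on $g$ and on $h$ are within $1/8$ in total variation.

The function $h-\delta u$ belongs to $\mathcal C$ and has root $x_u$. In model (a), $h$ is a permitted sample path for it. In model (b), the runs on $h$ and $h-\delta u$ have Kullback–Leibler divergence at most $N\delta^2/(2\sigma^2)=1/32$. By Pinsker's inequality, they are within $1/8$ in total variation.

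In either model, the set returned on $g$ contains $x_u$ with probability at least $3/4-\alpha$, and contains $0$ with probability at least $1-\alpha$. Its diameter is thus at least $\|x_u\|$ with the stated probability. In both cases of the theorem, taking $h=g$ already gives the lower bound $\omega(\delta)$.

*Step 2: hiding a distant root.* In both cases $g=(\nabla\Phi)^{-1}$, where $\Phi(p)=\int_0^{\|p\|}\omega$ in (i), and $\Phi(p)=\frac12p^TSp$ with $S=H^{-1}$ in (ii). Fix $L\ge2\omega(\delta)$ and a unit vector $u$, and put

$$A_u(p)=L(u^Tp-\delta/2),\qquad\Delta=A_u(\delta u)-\Phi(\delta u).$$

We have $\Delta>0$, because $\Phi(\delta u)\le\int_0^\delta\omega<\delta\omega(\delta)$. Define

$$\chi(t)=\max_{0\le s\le1/2}(st-\Delta s^2),\qquad\Psi=\Phi+\chi(A_u-\Phi).$$

The function $\chi$ is nonnegative and continuously differentiable, with $\chi'=0$ on $(-\infty,0]$ and $\chi'(\Delta)=1/2$. Moreover,

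$$\Psi-\tfrac12\Phi=\max_{0\le s\le1/2}\left[(\tfrac12-s)\Phi+sA_u-\Delta s^2\right]$$

is convex. So $\Psi$ is differentiable, strictly convex, and superlinear. The gradient of such a function is a bijection whose inverse is the gradient of another such function [Rockafellar 1970, Theorem 26.6]. Hence $h_u=(\nabla\Psi)^{-1}$ is continuous, strictly increasing, and conservative.

Where $A_u\le\Phi$, we have $\nabla\Psi=\nabla\Phi$. Therefore

$$h_u(Z)=g(Z)\quad\text{whenever }A_u(g(Z))\le\Phi(g(Z)).\tag{5}$$

In particular $h_u(0)=0$, so $h_u\in\mathcal C$. Also $h_u(x_u)=\delta u$ at

$$x_u=\nabla\Psi(\delta u)=\tfrac12\bigl(\nabla\Phi(\delta u)+Lu\bigr),$$

and $\|x_u\|\ge u^Tx_u\ge L/2$.

*Step 3: choosing the direction.* It suffices to find a random unit vector $u$ with

$$\Pr\{A_u(p)>\Phi(p)\}\le1/(8N)\quad\text{for every fixed }p.\tag{6}$$

Indeed, the run on $g$ is independent of $u$. By (5), a union bound, and averaging, some fixed $u$ then satisfies the hypothesis of Step 1, giving diameter at least $L/2$.

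In (i), Step 1 covers $K_N=2$. Otherwise take $L=K_N\omega(K_N\delta/2)$, and let $u$ have independent, equally likely entries $\pm1/\sqrt q$. By Hoeffding's inequality, $u^Tp\le\|p\|/K_N$ except with probability $1/(8N)$. On this event,

$$A_u(p)\le\omega(K_N\delta/2)\,(\|p\|-K_N\delta/2)\le\Phi(p).$$

In (ii), take $L=\delta\operatorname{tr}S/(2\ln8N)$. Step 1 covers $L<2\omega(\delta)=2\delta\|S\|$. Otherwise let $u$ have independent, equally likely coordinates $\pm\sqrt{s_i/\operatorname{tr}S}$ in an orthonormal eigenbasis of $S$, where the $s_i$ are the eigenvalues. By Hoeffding's inequality, except with probability $1/(8N)$,

$$Lu^Tp\le\sqrt{L\delta\,p^TSp}\le L\delta/2+\Phi(p).$$

This proves (6) in both cases. □

To compare with EA in model (a), take $\eta_k=24K\delta$, and return $\mathbb R^q$ if the budget $N$ runs out. By Theorem 4.6(i), this method is $0$-reliable.

Fix a radial $g$, let $k\ge j^*$, and let $\delta$ be small enough for Theorem 4.6(iii) to apply for all $K\le2\sqrt q$. For such $K$, the cost is at most $M\Lambda$, where $\Lambda$ is $q$ times the logarithmic factors in Theorem 4.6(ii). If $N\ge25(q\Lambda)^2$, use (2) with $b=\min\{q,\lfloor\frac12\log_5N\rfloor\}$. Then $M\Lambda\le N$ and $K\le15K_N$. Apart from the design tolerance, Theorems 4.6(iii) and 5.1(i) therefore agree up to universal constants inside and outside $\omega$.

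### 5.2 Linear Systems

Theorem 5.1(ii) leaves room for a smaller enclosure when $g$ is flat in only a few directions. A randomized version of Enclose attains that bound without knowing $H$, or even that $g$ is linear.

Let all errors be at most $\delta\le1/24$. Run Locate and Contract with the coordinate directions and $\eta_k=24\delta$. Then draw $M\ge3$ independent vectors $v_i\sim\mathcal N(0,I/\ln M)$.

For each radius $r$ on the grid of Enclose and each $i$, obtain a probe of $(X_k,r,14\delta v_i)$ at tolerance $24\delta$. Call $r$ *admissible* if $\|\overline Y_i-14\delta v_i\|\le6\delta$ for all $i$. Report the ball about $X_k$ whose radius is the least value of

$$\rho(r)=\max\Bigl\{0,\ r+2\max_iv_i^T(\overline Z_i-X_k)\Bigr\}$$

over admissible $r$. If there is none, report $\mathbb R^q$.

**THEOREM 5.2.** *For every $g$ satisfying (A1), this set contains $x^*$ with probability at least $1-\exp(-\frac16\sqrt{M/\ln M})$.*

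*Suppose further that $g(x)=H(x-x^*)$ with $H$ symmetric positive definite, and put $\kappa=8\|H^{-1}\|+2\operatorname{tr}H^{-1}/\ln M$. If the iteration is settled and $\delta\kappa\le1/44$, then with probability at least $1-2/M$ the radius is $O(\delta\kappa+\epsilon_k)$, with a universal constant.*

PROOF. Let $d=x^*-X_k$. A standard normal variable exceeds $\sqrt{\ln M}$ with probability at least $1/(6\sqrt{M\ln M})$. So, with the first stated probability, some $i$ has $v_i^Td\ge\|d\|$. For this $i$ and every admissible $r$, Lemma 4.3(i) gives

$$14\,v_i^Td\le14\,v_i^T(\overline Z_i-X_k)+2r+7\|d\|.$$

Hence $\|d\|\le\rho(r)$.

For the second assertion, let $S=H^{-1}$. A standard normal vector $\Gamma$ satisfies

$$\mathrm E\exp\bigl(\Gamma^TS\Gamma/(4\|S\|)\bigr)\le\exp\bigl(\operatorname{tr}S/(2\|S\|)\bigr).$$

By Markov's inequality and the normal tail bound, with probability at least $1-2/M$ all $i$ satisfy $v_i^TSv_i\le\kappa$ and $v_i^Td\le2\|d\|$. Then $\|Sv_i\|^2\le\|S\|\kappa\le\kappa^2$. Theorem 4.6(ii) gives $\|d\|\le60\delta\kappa+\epsilon_k/2$.

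Let $r$ be the first grid radius at least $176\delta\kappa+\epsilon_k$. Then $r\le352\delta\kappa+2\epsilon_k\le10\le R$. The points $x^*+14\delta Sv_i$ and $z_i=x^*+28\delta Sv_i$ lie in $B(X_k,r/2)$. By Lemma 4.3(iii), $r$ is admissible. By Lemma 4.3(ii), $v_i^T(\overline Z_i-z_i)\le3r/14$. Therefore

$$v_i^T(\overline Z_i-X_k)\le3r/14+28\delta\kappa+2\|d\|=O(\delta\kappa+\epsilon_k).\qquad\square$$

By Lemma 4.2, the choice $M=\lceil\sqrt N\rceil$ fits within budget $N$ on the event above, once $N$ exceeds a polynomial in $q$ and the logarithms of the problem parameters. Up to the design tolerance, the radius then matches Theorem 5.1(ii) within a universal constant.

### 5.3 Unbiased Simulations

Suppose now that each response is $g(Z)+e$, where, for a known $\sigma>0$,

$$\mathrm E[\exp(a^Te)\mid\text{past}]\le\exp(\sigma^2\|a\|^2/2)\quad\text{for all }a\in\mathbb R^q.\tag{7}$$

Fix $\alpha\in(0,1)$, $0<\epsilon\le R$, $G\ge0$, and an integer $T\ge48^2$. Put $K=2\sqrt q$, $M=2\lceil6\ln(2/\alpha)\rceil$, and

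$$\Pi=(1+MJ)(1+\lceil\log_2(R/\epsilon)\rceil),\qquad \ell=\ln(3\Pi/\alpha),$$

$$s=\sigma\sqrt{6q\ell},\qquad \eta=48(G+s)/\sqrt T.$$

Obtain each probe from $T$ steps of projected stochastic approximation with equal weights:

$$Z_1=c,\qquad Z_{t+1}=\operatorname{proj}_{B(c,r)}\Bigl(Z_t-\frac{24r}{\eta T}(Y_t-v)\Bigr).$$

Run Contract from $(x_0,R)$ to obtain $X$. Then draw $M/2$ vectors with independent, equally likely entries $\pm1/\sqrt q$, and let $U$ consist of them and their negatives. Run Enclose at tolerance $\eta$. Report $B(X,5Kr)$ at the first pass, or $\mathbb R^q$ if there is none. This uses at most $\Pi$ probes, and so at most $N=\Pi T$ responses.

**THEOREM 5.3.** *Under (A1) and (7), the reported set contains $x^*$ with probability at least $1-\alpha$.*

*Suppose further that $\|x_0-x^*\|\le R/2$, that $\|g\|\le G$ on $B(x_0,3R)$, and that $84\omega(\eta)+2\epsilon\le R$. Then, with probability at least $1-\alpha$, $\|X-x^*\|\le20\omega(\eta)+\epsilon/2$ and the reported radius is at most $\sqrt q\,(840\,\omega(\eta)+20\epsilon)$.*

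PROOF. Condition on the history before a probe. For $x=x^*$ or $x=c$, the sum defining $E(x)$ is a martingale sum. By (7), except with probability $e^{-\ell}$,

$$E(x)\ge-\sigma\sqrt{2\ell/T}\,(r+\|x-c\|).\tag{8}$$

Since $\sigma\sqrt{2\ell/T}\le\eta/(8K)$, all probes are $\eta$-safe except with probability $\alpha/3$.

Let $d=x^*-X$. Given $X$, each random direction has $\mathrm E(u^Td)^2=\|d\|^2/q$ and $\mathrm E(u^Td)^4\le3\|d\|^4/q^2$. By the Paley–Zygmund inequality, $|u^Td|\ge\|d\|/K$ with probability at least $3/16$. So (1) holds for this $d$ except with probability $\alpha/2$. Lemma 4.4(i) proves the first assertion.

Integrating (7) over $a\sim\mathcal N(0,I/(2\sigma^2))$ gives

$$\mathrm E[\exp(\|e\|^2/(4\sigma^2))\mid\text{past}]\le2^{q/2}.$$

The same bound holds for $\sqrt T\,\overline e$, where $\overline e$ is the mean noise in a probe. By Markov's inequality, each of the bounds

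$$T^{-1}\sum_t\|e_t\|^2\le s^2,\qquad\|\overline e\|\le s/\sqrt T$$

fails with probability at most $e^{-\ell}$. With probability at least $1-\alpha$, these two bounds and (8) at $x=c$ hold for every probe.

On that event, $E(x)=E(c)-\overline e^T(x-c)\ge-2rs/\sqrt T\ge-\eta r/12$ on $B(c,r)$. Also, the root mean square of $\|Y_t-v\|$ is at most $G+s+\eta\le\eta\sqrt T/24$. Expanding $\|Z_{t+1}-x\|^2$ and summing over $t$ gives, for $x\in B(c,r)$,

$$\frac1T\sum_t(Y_t-v)^T(Z_t-x)\le\frac{\eta r}{48}+\frac{12r}{\eta T^2}\sum_t\|Y_t-v\|^2\le\frac{\eta r}{24}.$$

All probes are thus $\eta$-accurate, and Lemma 4.5 completes the proof. □

When $G\le\sigma\sqrt q$, the tolerance $\eta$ equals $\sigma\sqrt{q/N}$ up to constants and logarithms. Apart from the design tolerance, Theorems 5.3 and 5.1(i) then both give $\sqrt q\,\omega(\sigma\sqrt{q/N})$, up to such factors inside and outside $\omega$.

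## 6. POSTSCRIPT ON KEY ASSUMPTIONS

Dropping conservativeness enlarges the class even among smooth functions. For example, $g(x)=(x_1-x_2,\,x_1+x_2)^T$ is strictly increasing but is not a gradient. Assumption (A1) also covers $g(x)=(-x_2,x_1)^T$, which is not even strictly increasing.

Increasing sample paths automatically have the boundedness required in (A2). For $x$ in a bounded set, take one cube containing every ball $B(x,1)$. The inequalities $y(x)^T(w-x)\le y(w)^T(w-x)$ at its vertices $w$ then bound $\|y(x)\|$.

Convergence requires no knowledge of the errors. Enclosure at a specified iteration does, since consistency alone places no restriction on finitely many responses.

## 7. IMPLEMENTATION

Theorem 4.6 supplies a termination rule. Suppose that $\epsilon_k,\eta_k\to0$ and that, with probability at least $1-\alpha$, $\sup\|y_k-g\|\le\eta_k/(24K)$ for every $k$. Stop when a test in Enclose passes with $5Kr\le\beta$. On that event, part (iii) and Lemma 4.1 show that the rule stops, and part (i) shows that $\|X_k-x^*\|\le\beta$ when it does.

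If the sample paths are increasing, containment needs an error bound only at the root. Inequality (4) at $x^*$ then holds with $E(x^*)$ replaced by $y_k(x^*)^T(\overline Z-x^*)$. The proof of Lemma 4.4(i) therefore gives $x^*\in P_k$ whenever $\|y_k(x^*)\|\le\eta_k/(8K)$.

Our bounds count simulation evaluations. Exact centroids are expensive to compute, but any procedure that achieves (3) may replace them. The ellipsoid method with certificates [Nemirovski et al. 2010] does so with an additional factor $O(q)$ in evaluations. We have not optimized constants or carried out numerical tests.

## 8. SUMMARY OF RESULTS AND CONCLUDING REMARKS

(1) Under (A1) and (A2), Enclosing RA converges to the root w.p.1. Conservativeness is not needed, and the sample paths need not be increasing or have roots.

(2) Given a sufficiently small error bound, its polytopes contain the root and shrink at a rate governed by the unknown modulus $\omega$.

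(3) For small bounded errors and budgets above a polynomial threshold, the smallest attainable enclosure is determined up to constants for radial functions and for symmetric positive definite linear systems. For radial functions under Gaussian noise, it is determined up to logarithms under the conditions of Section 5.3.

(4) We do not know whether a single method can attain the smallest enclosure for every increasing $g$.
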